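# Why Do Sparse Relations Reveal Factors: A Proof by Counting Dimensions

Claude

*Autonomous unpublished manuscript*

## Abstract

Typed relations between observations can make latent factors identifiable. A recent theorem states that a learned representation is as sparse as the true one exactly when its factor mixing respects inclusion between *relation signatures*. Its proof follows the standard route for sparsity-based identifiability: expand a Jacobian determinant, extract a matching between learned and true factors, and compare supports along that matching. We prove the full theorem with neither the determinant nor the matching. Each relation type spans a coordinate subspace, and the sparsity count is the total dimension of these subspaces. The theorem then follows in a few lines, because an invertible linear map preserves dimensions and intersections. The argument also controls the inverse map, so factor-wise and block-wise identifiability follow without the inverse function theorem.

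## 1 Introduction

Disentangled representation learning aims to recover latent factors $z$ from observations $x=f(z)$. Since the observations alone do not determine the factors (Locatello et al., 2019), some further structure must be supplied. Anonymous (2026) takes this structure from *typed relations*. Each type lets a fixed set of factors vary, and the *signature* of a factor lists the types that move it. Theorem 3.2 of that paper characterizes the mixing that survives when the learned signatures have no more entries in total than the true ones.

The conclusion of that theorem involves a permutation, and its proof begins by finding one among the terms of the Leibniz expansion of a determinant. This produces more than the statement requires, namely a perfect matching inside the support of the Jacobian. We therefore ask: *can the theorem be proved without constructing a matching?*

Our starting point is that *the sparsity count, taken one relation type at a time, is a sum of dimensions*. The factors moved by a type span a coordinate subspace. A mixing that tilts this subspace away from the axes needs a larger coordinate subspace to hold the image, and so raises the count. Informally, the argument is as follows.

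> **Suppose:** the learned subspaces have no greater total dimension than the true ones.
>
> **Then:** the Jacobian maps each true subspace *onto* its learned counterpart. Corresponding intersections therefore have equal dimensions, and these dimensions determine the signatures up to order.

We make two contributions:

1. In Section 3.2 and Appendix B, we prove the theorem of Anonymous (2026) at full strength, using only the chain rule and the dimension of a subspace. Appendix B can be read directly after Section 2 and the theorem statement. Appendix A compares the two proofs.
2. In Section 3.3, we show that the same argument shortens the passage to block-wise and factor-wise identifiability, and that it extends to mixing maps with no derivatives.

**Related Work.** The simplest earlier proof known to us is that of Anonymous (2026, Remark 3.3 and Appendix B). Its determinant step is a standard lemma of this literature (Lachapelle & Lacoste-Julien, 2022, Lemma 16; Layne et al., 2024, Lemma A.1). Li et al. (2026, Theorem 3.1) obtain a closely related statement for grouped observations, again with a permutation that selects nonzero entries of a Jacobian. Coordinate subspaces and inclusions between them are already used by Lachapelle et al. (2022) and Zheng et al. (2022) to transfer supports from the true model to the learned one. We use their dimensions to finish the proof as well.

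A second line of work studies which intersections and other set combinations of latent blocks are identifiable (Shu et al., 2020; Yao et al., 2024; Zheng et al., 2026). Here intersections serve only to count signatures. That superset counts determine multiplicities is the classical uniqueness statement behind Möbius inversion (Rota, 1964), and we include its one-sentence proof. Replacing determinants by dimension arguments is in the spirit of Axler (1995). We claim novelty only for the way these elementary ingredients are combined.

## 2 Preliminaries

**Notation.** We write $[K]=\{1,\dots,K\}$, $\mathfrak S_K$ for its permutations, and $e_1,\dots,e_K$ for the standard basis of $\mathbb R^K$. True factors are indexed by $q,r\in[K]$, learned factors by $s\in[K]$, and relation types by $\tau\in[T]$. The Jacobian of $h$ is $J_h$, and $\|\cdot\|_0$ counts nonzero entries. An intersection of subspaces over an empty index set is $\mathbb R^K$. The setting below is that of Anonymous (2026).

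**Definition 2.1** (Entanglement map and its support). *Injective maps $f,\hat f:\mathbb R^K\to\mathbb R^D$ with the same image are called observationally equivalent. Their entanglement map is the bijection $h=\hat f^{-1}\circ f$, where $f$, $h$ and $h^{-1}$ are assumed to be $C^1$. Its support $H\in\{0,1\}^{K\times K}$ has $H_{sr}=1$ exactly when $\partial h_s/\partial z_r$ is nonzero somewhere. We put $H_{s:}=\{r:H_{sr}=1\}$.*

**Definition 2.2** (True and learned signatures). *Given an active factor matrix $B\in\{0,1\}^{T\times K}$, the true and learned signatures are*

$$S_r=\{\tau:B_{\tau r}=1\},\qquad \hat S_s=\bigcup_{r\in H_{s:}}S_r. \tag{1}$$

*The induced matrix $\hat B$ has $\hat B_{\tau s}=1$ exactly when $\tau\in\hat S_s$. Equivalently, it is the Boolean product $B\odot H^\top$.*

Signatures may be empty or repeated. Counting by columns gives $\|B\|_0=\sum_r|S_r|$ and $\|\hat B\|_0=\sum_s|\hat S_s|$.

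## 3 Identifiability from Dimension Counting

Section 3.1 attaches a subspace to each row of $B$ and $\hat B$. Section 3.2 uses these subspaces to characterize sparse mixing, and Section 3.3 derives the consequences for identifiability.

### 3.1 From Relation Types to Subspaces

**Definition 3.1** (Relation subspaces). *The true and learned subspaces of type $\tau$ are*

$$V_\tau=\operatorname{span}\{e_r:\tau\in S_r\},\qquad \hat V_\tau=\operatorname{span}\{e_s:\tau\in\hat S_s\}. \tag{2}$$

Counting by rows now gives $\|B\|_0=\sum_\tau\dim V_\tau$ and $\|\hat B\|_0=\sum_\tau\dim\hat V_\tau$.

For example, let $S_1=\{1\}$ and $S_2=\{1,2\}$, so that $V_1$ is the plane and $V_2$ is the second axis. The shear $h(z)=(z_1,z_1+z_2)$ fixes that axis and leaves the count at three. The shear $h(z)=(z_1+z_2,z_2)$ tilts it onto the diagonal. Then $\hat V_2$ is the whole plane, and the count rises to four.

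### 3.2 Sparsity Leaves No Spare Dimension

The following is Theorem 3.2 of Anonymous (2026).

**Theorem 3.2** (Mixing under sparsity). *In the setting of Section 2, the following two forms of the sparsity condition are equivalent:*

$$\text{Form 1:}\qquad \|\hat B\|_0\le\|B\|_0, \tag{3}$$

$$\text{Form 2:}\qquad \exists\,\pi\in\mathfrak S_K\ \ \forall\,s,q\in[K]:\quad q\in H_{s:}\implies S_q\subseteq S_{\pi(s)}. \tag{4}$$

*Moreover, every permutation $\pi$ witnessing Form 2 satisfies*

$$\hat S_s=S_{\pi(s)},\qquad s\in[K]. \tag{5}$$

**Remark 3.3** (Proof Sketch). *The Jacobian maps $V_\tau$ injectively into $\hat V_\tau$, and Form 1 forces it to be onto. Taking intersections shows that every set of types lies in equally many true and learned signatures, so the two lists agree up to order. The converse is a sum of cardinalities. The complete proof is in Appendix B.*

### 3.3 Identifiability from the Inverse Map

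Under sparsity, the proof yields $J_h(z)V_\tau=\hat V_\tau$ at every point. This equality can also be read backwards.

**Corollary 3.4** (Inverse mixing). *Under the sparsity condition, if $\partial(h^{-1})_r/\partial\hat z_s$ is nonzero somewhere, then $\hat S_s\subseteq S_r$.*

Appendix C contains the proof. The statement corresponds to the closure of consistent matrices under inversion, shown by Lachapelle & Lacoste-Julien (2022). With both $h$ and $h^{-1}$ controlled, Corollaries 3.4 and 3.5 of Anonymous (2026) follow together.

**Corollary 3.5** (Block-wise and factor-wise identifiability). *Let $\pi$ witness Form 2, and assume that $S_q\subseteq S_r$ implies $S_q=S_r$. Partition $[K]$ into classes of equal signature. For each class $\mathcal G$ there is a $C^1$ bijection $d_{\mathcal G}$ of $\mathbb R^{|\mathcal G|}$, with $C^1$ inverse, such that*

$$\big(h_{\pi^{-1}(r)}(z)\big)_{r\in\mathcal G}=d_{\mathcal G}\big((z_r)_{r\in\mathcal G}\big),\qquad z\in\mathbb R^K. \tag{6}$$

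*If $S_q\subseteq S_r$ implies $q=r$, the classes are singletons and identification is factor-wise.*

Appendix D contains the proof. Finally, since the Jacobian serves only to compare dimensions, any map that preserves dimension can take its place.

**Proposition 3.6** (Mixing without derivatives). *Theorem 3.2 holds for every homeomorphism $h$ of $\mathbb R^K$, where $H_{sr}=1$ now means that $h_s(z+te_r)\ne h_s(z)$ for some $z$ and $t$.*

For $C^1$ maps, the two definitions of $H$ agree. The proof, in Appendix E, cites invariance of domain. No other result in this paper depends on it.

## 4 Discussion and Limitations

Sparsity restricts mixing because it leaves no room to tilt any relation subspace. Once the count is read in this way, the permutation in Theorem 3.2 need not be found inside the Jacobian. It simply records that two lists of sets have the same entries.

**Limitations.** The determinant proof is itself short when written tersely, so our saving lies more in the tools required than in the number of lines. That proof also supplies a witness with $\pi(s)\in H_{s:}$ for all $s$. We do not derive this property, which is not part of the theorem and is not needed for its corollaries. Like Anonymous (2026), we take $\hat B$ to be the induced matrix of Definition 2.2, and we make no claim about estimating it from data.

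## A Comparison with the Determinant Proof

Both proofs obtain an invertible Jacobian $J$ from the chain rule, and both deduce Form 1 from Form 2 by summing cardinalities. Table 1 lists the differences.

Table 1: What each proof requires.

| | Anonymous (2026) | This paper |
|---|---|---|
| Facts about $J$ | Nonzero determinant and its Leibniz expansion | It is a linear bijection |
| Intermediate lemma | The support of $J$ contains a perfect matching | None |
| Origin of $\pi$ | A nonzero term among $K!$ signed products | Two lists have equal multiplicities |
| Inverses of the block maps | Injectivity, surjectivity and the inverse function theorem | They are the blocks of $h^{-1}$ |

One could also avoid the determinant by deriving the matching lemma from Hall's (1935) theorem, since any $k$ columns of $J$ have nonzero entries in at least $k$ rows. That would only exchange one tool for another. Our proof neither invokes nor reproves the lemma. Its only combinatorial step is to choose a largest counterexample.

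## B Proof of Theorem 3.2

*Proof.* Fix any $z$ and put $J=J_h(z)$. By the chain rule, $J$ has inverse $J_{h^{-1}}(h(z))$. Let $V_\tau=\operatorname{span}\{e_r:\tau\in S_r\}$ and $\hat V_\tau=\operatorname{span}\{e_s:\tau\in\hat S_s\}$. If $\tau\in S_r$ and $J_{sr}\neq0$, then $\tau\in\hat S_s$ by Eq. (1). Hence $JV_\tau\subseteq\hat V_\tau$.

**Step 1: Form 1 makes the two lists of signatures agree.** Form 1 reads $\sum_\tau\dim\hat V_\tau\le\sum_\tau\dim V_\tau$. Since $J$ preserves dimension, it forces $JV_\tau=\hat V_\tau$ for every $\tau$. For each $A\subseteq[T]$, the bijection $J$ therefore maps $\bigcap_{\tau\in A}V_\tau$ onto $\bigcap_{\tau\in A}\hat V_\tau$. The dimensions of these two coordinate subspaces give

$$\#\{r:S_r\supseteq A\}=\#\{s:\hat S_s\supseteq A\}. \tag{7}$$

If some set occurred unequally often in the lists $(S_r)$ and $(\hat S_s)$, a largest such set $A$ would violate Eq. (7), because its proper supersets contribute equally to both sides. So $\hat S_s=S_{\pi(s)}$ for some permutation $\pi$ and all $s$. This gives $\|\hat B\|_0=\|B\|_0$ and, by Eq. (1), Form 2.

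**Step 2: Form 2 gives Form 1 and Eq. (5).** Let $\pi$ be any witness of Form 2. By Eq. (1), $\hat S_s\subseteq S_{\pi(s)}$ for all $s$, and summing cardinalities gives Form 1. By Step 1 the two sums are then equal, so no inclusion is strict. □

## C Proof of Corollary 3.4

*Proof.* Suppose the derivative is nonzero at $\hat z=h(z)$. With $J=J_h(z)$, this says $(J^{-1})_{rs}\ne0$. Let $\tau\in\hat S_s$. Then $e_s\in\hat V_\tau=JV_\tau$ by Step 1 of Appendix B, so $J^{-1}e_s\in V_\tau$. This vector has nonzero $r$-th coordinate, hence $\tau\in S_r$. □

## D Proof of Corollary 3.5

*Proof.* Reorder the learned factors so that $\pi$ is the identity. Then $\hat S_s=S_s$ by Eq. (5). Since no signature strictly contains another, Form 2 and Corollary 3.4 show that all partial derivatives of $h$ and $h^{-1}$ between different classes vanish on $\mathbb R^K$. Both maps therefore act class by class, through $C^1$ maps $d_{\mathcal G}$ and $g_{\mathcal G}$ respectively. As $h$ and $h^{-1}$ are mutually inverse, so are $d_{\mathcal G}$ and $g_{\mathcal G}$. If $S_q\subseteq S_r$ implies $q=r$, all signatures are distinct and each class is a singleton. □

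## E Proof of Proposition 3.6

We use invariance of domain (Brouwer, 1912): a continuous injection $\mathbb R^n\to\mathbb R^n$ has open image. In particular, there is no continuous injection $\mathbb R^n\to\mathbb R^m$ with $m<n$.

*Proof.* Subtracting a constant from $h$ does not change $H$, so assume $h(0)=0$. If $\tau\notin\hat S_s$, then $h_s$ is constant along every direction $e_r$ with $\tau\in S_r$, and so vanishes on $V_\tau$. Thus $h(V_\tau)\subseteq\hat V_\tau$, which implies $\dim V_\tau\le\dim\hat V_\tau$.

Under Form 1 these dimensions are equal, so $h(V_\tau)$ is open in $\hat V_\tau$. It is also nonempty, and it is closed because $h$ is a homeomorphism of $\mathbb R^K$. By connectedness, $h(V_\tau)=\hat V_\tau$. For each $A\subseteq[T]$, the map $h$ therefore restricts to a homeomorphism from $\bigcap_{\tau\in A}V_\tau$ onto $\bigcap_{\tau\in A}\hat V_\tau$. These spaces must have equal dimension, which is Eq. (7). The rest of Appendix B applies unchanged. □
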